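\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}

\begin{document}
\title{A Short Proof of the Linear Convergence of S-DIGing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits S-DIGing, a method that combines gradient tracking with SAGA to minimize a finite sum of smooth, strongly convex functions over an undirected network.
A short, self-contained proof of its linear convergence is given.
One scalar identity shows that an explicit energy of the network changes as the squared error does under a centralized gradient step, after which the usual argument for SAGA applies.
The proof allows negative and zero eigenvalues of the weight matrix.
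It yields mean-square and almost sure linear convergence for every step-size below $(1+\rho_1)^2/(8L_f)$, where $\rho_1$ is the least eigenvalue of that matrix and $L_f$ is the smoothness constant.
The theorem of Li et al. follows with its whole step-size range and its explicit rate, once a constraint required in its proof is restored to its statement.
An example shows that the statement is false without such a constraint.
\end{abstract}

\section{Introduction}
In many learning and estimation tasks, the data are spread over agents who can talk only to their neighbors, and each agent holds too many samples to evaluate a full gradient at every step.
Gradient tracking, as in DIGing \cite{Nedic,Qu}, addresses the first difficulty, and the SAGA estimator \cite{Defazio} addresses the second.
Following the combination of SAGA with EXTRA by Mokhtari and Ribeiro \cite{Mokhtari}, Li et al. \cite{Li} joined the two techniques in the S-DIGing algorithm.
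Their main theorem asserts linear convergence under a step-size bound that does not involve the spectral gap.
Its proof uses five lemmas, two of them imported from \cite{Mokhtari}, and six auxiliary parameters, and it ends by solving four simultaneous inequalities.

Several other analyses are related.
Xin, Khan and Kar \cite{Xin} study the same recursion, under the name GT-SAGA, through a coupled system of error bounds.
They allow nonsymmetric weights and nonconvex summands, but their step-size shrinks with the square of the spectral gap.
The shortest argument known to us is the primal-dual one of Alghunaim et al. \cite{Alghunaim}.
It treats exact gradients and excludes negative eigenvalues in the case of gradient tracking.
Li, Lin and Fang \cite{LLF} use that primal-dual framework for DIGing with an SVRG estimator and a positive definite weight matrix.
From the viewpoint of control, Han \cite{Han} searches numerically for storage functions of DIGing, and Tian, Chai and Xu \cite{Tian} obtain its optimal worst-case rate with exact gradients by diagonalization and the small-gain theorem.

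Our proof borrows the dual variable from \cite{Li}, the expansion of primal and dual squares from \cite{Alghunaim}, and the idea of a storage function from dissipativity theory \cite{Hu,Han}.
The treatment of the gradient table is the standard one \cite{Defazio,Hofmann}.
The ingredient that we have not found elsewhere is the energy in Lemma~\ref{lem:net}.
The contributions are as follows.
\begin{enumerate}[\quad (1)]
\item Linear convergence (Theorem~\ref{thm:main}) is obtained by adding two elementary inequalities, one for the network and one for the sampling. There are no auxiliary parameters to tune and no system of inequalities to solve. The only outside facts used are co-coercivity and the convergence of nonnegative supermartingales.
\item The admissible step-size is of order $1/L_f$. It does not depend on the spectral gap, on the strong convexity constant, or on the local sample sizes.
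\item Theorem~1 of \cite{Li} is recovered with all its constants (Corollary~\ref{cor:li}). Its printed statement needs three corrections, which we list and justify.
\end{enumerate}

Section II states the problem and the assumptions.
Section III recalls the algorithm and derives its error recursion.
Section IV contains the proof.
Section V gives the examples that force the corrections, and Section VI concludes.

\emph{Notations:} The norm $\|\cdot\|$ is Euclidean, $\|\cdot\|_\infty$ is the maximum norm, and $\|x\|_G^2=x^\T Gx$.
The all-ones vector in $\mathbb R^m$ is $1_m$, and $\otimes$ is the Kronecker product.

\section{Problem Definition}
A network of $m\ge2$ agents seeks the minimizer $\tilde x^*\in\mathbb R^n$ of
\begin{equation*}
\sum_{i=1}^m f_i(\tilde x),\qquad f_i=\frac1{q_i}\sum_{h=1}^{q_i}f_i^h ,
\end{equation*}
where only agent $i$ has access to the instantaneous functions $f_i^h$.
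Put $q_{\max}=\max_iq_i$ and $q_{\min}=\min_iq_i$.
The setting is that of \cite{Li}.

\begin{assumption}
The communication graph is undirected and connected.
Its weight matrix $\mathcal W$ is symmetric and stochastic, and is positive exactly on the edges and the diagonal.
\end{assumption}

\begin{assumption}
Every $f_i^h$ is $\mu$-strongly convex with an $L_f$-Lipschitz gradient, where $0<\mu<L_f$.
\end{assumption}

By Assumption 1, the eigenvalues of $\mathcal W$ satisfy $-1<\rho_1\le\dots\le\rho_{m-1}<\rho_m=1$. We write
\begin{equation*}
a=\frac{1+\rho_1}{2},\qquad \sigma=1-\rho_{m-1},
\end{equation*}
and $W=\mathcal W\otimes I$, $L=I-W$.
The range of $L$ consists of the vectors in $\mathbb R^{mn}$ whose $m$ blocks sum to zero.
Let $x^*=1_m\otimes\tilde x^*$, and let $\nabla F(x)$ have blocks $\nabla f_i(x^i)$.
Then $Lx^*=0$, and $\nabla F(x^*)\in\operatorname{range}L$ by optimality.

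Assumption 2 gives the co-coercivity inequality \cite[Theorem 2.1.5]{Nesterov}: for all $x,z\in\mathbb R^n$,
\begin{multline}\label{eq:coco}
\|\nabla f_i^h(x)-\nabla f_i^h(z)\|^2\\
\le L_f\,(x-z)^\T\big(\nabla f_i^h(x)-\nabla f_i^h(z)\big).
\end{multline}

\section{Algorithm Development}
\subsection{The S-DIGing Algorithm}
Fix a deterministic $x_0$ (in \cite{Li}, $x_0=0$).
Agent $i$ keeps a table of points $z_k^{i,h}$, with $z_0^{i,h}=x_0^i$.
At time $k$ it draws $t=t_k^i$ uniformly from $\{1,\dots,q_i\}$, independently of the past, and forms
\begin{equation}\label{eq:saga}
g_k^i=\nabla f_i^t(x_k^i)-\nabla f_i^t(z_k^{i,t})+\frac1{q_i}\sum_{h=1}^{q_i}\nabla f_i^h(z_k^{i,h}).
\end{equation}
It then sets $z_{k+1}^{i,t}=x_k^i$ and keeps its other entries.
The draw at time $0$ has no effect, and $g_0=\nabla F(x_0)$.
With $y_0=g_0$ and a step-size $\alpha>0$, the stacked iterates obey
\begin{equation}\label{eq:alg}
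x_{k+1}=Wx_k-\alpha y_k,\qquad y_{k+1}=Wy_k+g_{k+1}-g_k .
\end{equation}
We write $\E_k$ for expectation given the draws before time $k$.
Each iterate takes finitely many values, so all expectations exist.

\subsection{Primal-Dual Error Recursion}
Put $e_k=x_k-x^*$ and $d_k=\alpha(g_k-\nabla F(x^*))$.
Choose $s_0\in\operatorname{range}L$ with $L(e_0+s_0)=\alpha\nabla F(x^*)$, and define
\begin{equation}\label{eq:dual}
s_{k+1}=s_k+Le_k\in\operatorname{range}L .
\end{equation}
The sequences $L(e_k+s_k)$ and $\alpha y_k-d_k$ agree at $k=0$.
By \eqref{eq:alg} and \eqref{eq:dual}, both have increments $-\alpha Ly_k$, so they agree for all $k$.
Eliminating $\alpha y_k$ from $e_{k+1}=We_k-\alpha y_k$ gives
\begin{equation}\label{eq:primal}
e_{k+1}=e_k-2Le_k-Ls_k-d_k .
\end{equation}
Note that $e_k$, $s_k$ and $s_{k+1}$ are determined by the draws before time $k$.

\section{Convergence Analysis}
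For a target rate $(1+\delta)^{-k}$ with $\delta>0$, we use the abbreviations
\begin{equation*}
\epsilon=\frac{\delta}{1+\delta},\qquad \beta=\frac{\delta}{2+\delta},\qquad \tau=1-\epsilon q_{\max}.
\end{equation*}
The energy of the network is $U_k=\|e_k\|^2+(1+\beta)T_k$, where
\begin{equation*}
T_k=\|s_k+s_{k+1}\|^2_{(I+W)^{-1}}-\|s_k\|^2 .
\end{equation*}
The first lemma is deterministic and holds for arbitrary $d_k$.

\begin{lemma}\label{lem:net}
Under Assumption 1, if $\delta\le a^2\sigma^2$, then $U_k\ge\frac a2\|e_k\|^2$ and
\begin{equation}\label{eq:net}
U_{k+1}\le(1-\epsilon)U_k+\epsilon\|e_k\|^2-2e_k^\T d_k+a^{-2}\|d_k\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
In an orthonormal eigenbasis of $W$, both claims are sums over coordinates.
Fix a coordinate with eigenvalue $w$, drop the index $k$, and mark time $k+1$ by $+$.
If $w=1$, the $s$-coordinate is always zero, so $U=e^2$ and $U_+=(e-d)^2$, and both claims hold.
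Otherwise put
\[
A=\frac{1+w}{2}\ge a,\qquad B=\frac{1-w}2\ge\frac\sigma2,
\]
so that $A+B=1$ and $\beta\le\delta/2\le2A^2B^2$.

Let $p=e+e_+$ and $u=s+s_+=2(s+Be)$. Then $T=u^2/(2A)-s^2$, and \eqref{eq:dual}--\eqref{eq:primal} give
\[
u_+=u+2Bp,\qquad p+Bu=2A^2e-d .
\]
Define $r$ by writing the two sides of the last equation as $A(p+r)$.
Thus $Bu=Ar-Bp$ and $p+r=2Ae-d/A$. Hence
\begin{align*}
(e_+^2-e^2)-(s_+^2-s^2)&=p(p-2e)-2Beu\\
&=p^2-2Ae(p+r)\\
&=p^2-(p+r)^2-2ed+d^2/A^2,\\
\frac{u_+^2-u^2}{2A}&=\frac{2p(Bu+B^2p)}{A}=2pr-2Bp^2 .
\end{align*}
The terms $2pr$ cancel when these are added. With $D=r^2+2Bp^2$, we obtain the identity
\begin{equation}\label{eq:id}
e_+^2+T_+=e^2+T-2ed+d^2/A^2-D .
\end{equation}

Since $Bu=Ar-Bp$ and $Bu_+=Ar-Bwp$, convexity of the square bounds both $(Bu)^2$ and $(Bu_+)^2$ by $Ar^2+Bp^2\le D$.
Using $s^2+s_+^2\ge u^2/2$ and $A(1+B)\le1$, we get
\[
T+T_+\le\frac{Bu^2+u_+^2}{2A}\le\frac{D}{2A^2B^2}\le\frac D\beta .
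\]
Substituting $D\ge\beta(T+T_+)$ in \eqref{eq:id} yields
\[
U_+\le e^2+(1-\beta)T-2ed+d^2/a^2 .
\]
This is \eqref{eq:net}, because $1-\beta=(1-\epsilon)(1+\beta)$.

Finally, convexity gives $s^2=(u/2-Be)^2\le u^2/(4A)+Be^2$, so $T\ge-Be^2$.
As $\beta B\le2A^2B^3\le A/2$, it follows that $U\ge(A-\beta B)e^2\ge\frac a2e^2$.
\end{proof}

The second lemma concerns only the sampling.
Let $\Delta_i^h(z)=\nabla f_i^h(z)-\nabla f_i^h(\tilde x^*)$, and define
\begin{align*}
P_k&=\sum_{i=1}^m\sum_{h=1}^{q_i}\|\Delta_i^h(z_k^{i,h})\|^2,\\
H_k&=e_k^\T\big(\nabla F(x_k)-\nabla F(x^*)\big)\ge\mu\|e_k\|^2 .
\end{align*}

\begin{lemma}\label{lem:saga}
Under Assumption 2, if $\tau>0$, then $\E_k[e_k^\T d_k]=\alpha H_k$ and
\begin{multline}\label{eq:table}
\E_k\Big[\frac{\|d_k\|^2}{\alpha^2}+\frac2\tau P_{k+1}\Big]\\
\le(1-\epsilon)\frac2\tau P_k+2\Big(1+\frac1\tau\Big)L_fH_k .
\end{multline}
\end{lemma}

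\begin{proof}
Put
\[
G=\sum_{i,h}\frac{\|\Delta_i^h(x_k^i)\|^2}{q_i},\qquad R=\sum_{i,h}\frac{\|\Delta_i^h(z_k^{i,h})\|^2}{q_i}.
\]
By \eqref{eq:saga}, block $i$ of $d_k/\alpha$ is $\Delta_i^t(x_k^i)-(Z-\E_kZ)$, where $t=t_k^i$ and $Z=\Delta_i^t(z_k^{i,t})$.
This gives the first claim.
Since a variance is at most the second moment, it also gives $\E_k\|d_k/\alpha\|^2\le2G+2R$.
Each entry of table $i$ is replaced with probability $1/q_i$, so $\E_kP_{k+1}=P_k+G-R$.
The left side of \eqref{eq:table} is therefore at most
\[
\frac2\tau\big(P_k-(1-\tau)R\big)+2\Big(1+\frac1\tau\Big)G .
\]
Now $(1-\tau)R=\epsilon q_{\max}R\ge\epsilon P_k$, and $G\le L_fH_k$ by \eqref{eq:coco}.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions 1 and 2 hold, and let $\alpha,\delta>0$ satisfy
\begin{equation}\label{eq:cond}
\delta\le a^2\sigma^2,\quad \tau>0,\quad
\frac{\epsilon}{2\alpha\mu}+\frac{\alpha L_f}{a^2}\Big(1+\frac1\tau\Big)\le1 .
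\end{equation}
Then $V_k=U_k+\frac{2\alpha^2}{a^2\tau}P_k$ satisfies $\E_kV_{k+1}\le(1+\delta)^{-1}V_k$. Moreover,
\[
\E\|x_k-x^*\|^2\le\frac{2V_0}{a}(1+\delta)^{-k},
\]
and $\|x_k-x^*\|^2=O((1+\delta)^{-k})$ almost surely.
For every $\alpha<(1+\rho_1)^2/(8L_f)$, condition \eqref{eq:cond} holds for all sufficiently small $\delta>0$.
\end{theorem}

\begin{proof}
Take $\E_k$ in \eqref{eq:net} and add $\alpha^2/a^2$ times \eqref{eq:table}:
\begin{multline*}
\E_kV_{k+1}\le(1-\epsilon)V_k+\epsilon\|e_k\|^2\\
-2\alpha\Big[1-\frac{\alpha L_f}{a^2}\Big(1+\frac1\tau\Big)\Big]H_k .
\end{multline*}
By \eqref{eq:cond}, the subtracted term is at least $\epsilon H_k/\mu\ge\epsilon\|e_k\|^2$.
Hence $(1+\delta)^kV_k$ is a nonnegative supermartingale.
Its mean is at most $V_0$, and it converges almost surely to a finite limit, so it is almost surely bounded.
Both error bounds follow from $V_k\ge\frac a2\|e_k\|^2$.
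As $\delta\to0$, the left side of the last inequality in \eqref{eq:cond} tends to $2\alpha L_f/a^2$, which proves the final claim.
\end{proof}

This completes the convergence proof.
It remains to check that \eqref{eq:cond} covers the parameters of \cite[Theorem 1]{Li}, which we now recall.
Let $0<\phi<2\mu$, $0<\gamma<1$ and $\xi,\omega>1$ (the last two are called $d,e$ there).
Put $\nu=2\mu-\phi$ and $C_f=(2L_f-\mu)L_f$.
The hypotheses, including the one on $Q$ inherited from \cite[Lemma 4]{Li}, are
\begin{equation}\label{eq:hyp}
\begin{gathered}
Q:=(I+3W)(I-W)+\alpha\nu I\succ0,\\
\eta>\frac{2L_f^2q_{\max}/q_{\min}+C_f}{\gamma\nu},\qquad 0<\alpha<\frac{\rho_1^2}{\eta+L_f^2/\phi},\\
\frac{4\alpha q_{\max}L_f}{\eta}<c<\frac{2\alpha q_{\min}}{L_f}\Big(\gamma\nu-\frac{C_f}\eta\Big).
\end{gathered}
\end{equation}
The rate is any $0<\delta<\Theta=\min\{\Theta_1,\Theta_2,\Theta_3\}$, where
\begin{align*}
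\Theta_1&=\frac{(\xi-1)\sigma^2}{\xi\omega}\big(\rho_1^2-\alpha\eta-\alpha L_f^2/\phi\big),\\
\Theta_2&=\frac{(1-\gamma)\alpha\nu}{1+\gamma\lambda_{\max}(Q)+4\xi\sigma^{-2}\big(\max_i\rho_i(\rho_i-1)\big)^2},\\
\Theta_3&=\frac{\gamma\alpha\nu-\alpha C_f/\eta-cL_f/(2q_{\min})}{\frac{cL_f}{2q_{\min}}+\frac{\xi\omega\alpha^2C_f}{(\xi-1)(\omega-1)\sigma^2}} .
\end{align*}
The printed statement needs three corrections.
\begin{enumerate}[(i)]
\item The endpoints of the interval for $c$ are interchanged there, which makes the interval empty. In \eqref{eq:hyp} they are in the order used in the proof in \cite{Li}.
\item The rate $O((1+\delta)^{-k})$ is paraphrased there as $\|e_{k+1}\|^2\le(1+\delta)^{-1}\|e_k\|^2$. This is false (Section V-A). The one-step contraction holds for a Lyapunov function in conditional mean, which is also what the proof in \cite{Li} aims at.
\item That proof requires its inequality (38), which is not reflected in $\Theta$. Without a restriction of this kind the rate is false (Section V-B). We impose only the following consequence of that inequality:
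\begin{equation}\label{eq:missing}
\delta(q_{\max}-1)\le1-\frac{4\alpha q_{\max}L_f}{c\eta}.
\end{equation}
The right side is positive by \eqref{eq:hyp}, so no step-size is lost.
\end{enumerate}

\begin{corollary}[Theorem 1 of \cite{Li}]\label{cor:li}
Let Assumptions 1 and 2 and \eqref{eq:hyp} hold.
For every $\delta\in(0,\Theta)$ satisfying \eqref{eq:missing}, $\|x_k-x^*\|^2=O((1+\delta)^{-k})$ almost surely and in expectation.
\end{corollary}

\begin{proof}
We verify \eqref{eq:cond}.
Inequality \eqref{eq:missing} says that $(1+\delta)\tau\ge4\alpha q_{\max}L_f/(c\eta)$, so $\tau>0$.
From $\delta<\Theta_3$ and $C_f\ge L_f^2$,
\[
\gamma\alpha\nu>\frac{\alpha L_f^2}{\eta}+\frac{(1+\delta)cL_f}{2q_{\min}}\ge\frac{\alpha L_f^2}{\eta}\Big(1+\frac2\tau\Big).
\]
At the eigenvalue $\rho_1$, the condition $Q\succ0$ reads $\rho_1^2<a^2+\alpha\nu/4$, and $\nu\phi\le\mu^2\le L_f^2$.
With $X=\eta+3L_f^2/(4\phi)$, the bound $\delta<\Theta_1$ therefore gives $\delta<\sigma^2(a^2-\alpha X)$.
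Thus $\delta<a^2\sigma^2$ and $\alpha/a^2<1/X$.
By the Cauchy--Schwarz inequality,
\[
(\gamma\nu+\phi)X\ge L_f^2\Big(\sqrt{1+\tfrac2\tau}+\tfrac{\sqrt3}2\Big)^2\ge2L_f^2\Big(1+\frac1\tau\Big).
\]
Since $\epsilon<\Theta_2\le(1-\gamma)\alpha\nu$ and $\mu\le L_f$, we conclude that
\[
\frac{\epsilon}{2\alpha\mu}+\frac{\alpha L_f}{a^2}\Big(1+\frac1\tau\Big)\le\frac{(1-\gamma)\nu}{2\mu}+\frac{\gamma\nu+\phi}{2\mu}=1 .\qedhere
\]
\end{proof}

\begin{remark}
Condition \eqref{eq:cond} holds for $\alpha=a^2/(6L_f)$ and
\[
\delta=\min\Big\{\frac{a^2\mu}{6L_f},\ \frac1{2q_{\max}},\ a^2\sigma^2\Big\}.
\]
So the bound on the mean-square error is halved every $O\big(q_{\max}+a^{-2}(L_f/\mu+\sigma^{-2})\big)$ iterations.
The ratio $q_{\max}/q_{\min}$, which appears in \cite{Li,Xin}, plays no role.
The dependence on $L_f/\mu$ and $\sigma$ matches the one obtained in \cite{LLF} for SVRG with positive definite weights.
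\end{remark}

\section{Examples}
These examples justify corrections (ii) and (iii). They are not used in the proofs above.
In both, $m=2$, $n=1$, $x_0=0$, $\mu=1$, $L_f=2$, and $\mathcal W$ has diagonal entries $3/4$, so that $Q\succ0$.

\subsection{Failure of the One-Step Inequality}
Let $f_1^h(x)=\frac12(x-1)^2$ and $f_2^h(x)=\frac12(x+1)^2$ for all $h$.
Then $x_0=x^*=0$, whereas $x_1=\alpha(1,-1)^\T\ne x^*$.

\subsection{Effect of the Number of Instantaneous Functions}
Let $q_1=q_2=q\ge2$ and $f_i^h(x)=\frac12(x-1)^2$ for all $i,h$.
If $c$ is taken proportional to $q$, neither \eqref{eq:hyp} nor $\Theta$ depends on $q$.
Fix admissible parameters and $\delta\in(0,\Theta)$.
We show that, for large $q$, the event $\mathcal A=\{\|e_k\|^2=O((1+\delta)^{-k})\}$ has probability zero.

Put $\zeta_k^{i,h}=z_k^{i,h}-1$ and $M_k=\sup_{j\ge k}\max_{i,h}|\zeta_j^{i,h}|$.
On $\mathcal A$ these numbers are finite, and $M_0\ge1$.
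Every iterate enters a table, so $\|e_j\|_\infty\le M_{k+1}$ for $j\ge k$.
By \eqref{eq:saga}, $\|g_{k+1}\|_\infty\le3M_{k+1}$.
The first equation of \eqref{eq:alg} bounds $\|y_k\|_\infty$ and $\|y_{k+1}\|_\infty$ by $2M_{k+1}/\alpha$, and the second then gives $\|g_k\|_\infty\le(3+4/\alpha)M_{k+1}$.
The entry $t=t_k^i$ overwritten at time $k$ satisfies
\[
\Big(1-\frac1q\Big)\zeta_k^{i,t}=e_k^i-g_k^i+\frac1q\sum_{h\ne t}\zeta_k^{i,h}.
\]
Hence $M_k\le KM_{k+1}$, where $K=10+8/\alpha$ is independent of $q$.

Furthermore, $M_k=M_{k+1}$ unless the entry $\zeta_k^{i,h}$ of largest modulus (with ties broken by a fixed rule) is overwritten at time $k$.
Given the past, this has probability $1/q$.
The strong law of large numbers thus gives $M_k\ge K^{-(1+o(1))k/q}$ almost surely on $\mathcal A$.

On the other hand, the probability that some entry is never overwritten at times in $[k/2,k)$ is at most $2q(1-1/q)^{\lfloor k/2\rfloor}$, which is summable.
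By the Borel--Cantelli lemma, almost surely on $\mathcal A$ and for all large $k$,
\[
M_k\le\sup_{j\ge k/2}\|e_j\|_\infty=O\big((1+\delta)^{-k/4}\big).
\]
If $\mathcal A$ has positive probability, the two bounds force $1+\delta\le K^{4/q}$, which fails for large $q$.

\section{Conclusion}
The linear convergence of S-DIGing was reduced to the scalar identity \eqref{eq:id} and the standard estimate for a SAGA table.
The result contains the corrected theorem of \cite{Li} and holds for every weight matrix allowed by Assumption 1.
Since Lemma~\ref{lem:net} assumes nothing about $g_k$, it can also be paired with other gradient estimators.
The argument does rely on a fixed symmetric weight matrix, and we do not know an equally short one for directed or time-varying networks.

\end{document}
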